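# A Stability Barrier for Shamanskii-Like Acceleration at Singular Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider iterations that combine $m$ chord steps sharing one derivative, with multipliers that are continuous functions of the step lengths. Kelley's acceleration scheme is of this kind. Call an iteration stable if its convergence at first order singular roots with one-dimensional null space survives every small perturbation that leaves a root nearby. We prove that no iteration in this class that is superlinear at both simple and double roots is stable. For $m\ge2$, the best linear ratio of a stable one lies between $4^{-m}/36$ and $4^{1-m}$. With two derivatives per step, stability and superlinear convergence are compatible.

## 1. Introduction

Let $F$ map a ball $U$ about $x^*$ in a real Banach space $E$ into $E$, with bounded continuous derivatives through order three, and let $F(x^*)=0$. The Newton and Shamanskii steps are

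$$s^N(x)=-F'(x)^{-1}F(x),\qquad s^S(x,y)=-F'(x)^{-1}F(y).$$

The Shamanskii method follows each Newton step by $m-1$ steps of the second kind. Its order is $m+1$ if $F'(x^*)$ is invertible. We are concerned with singular roots, chiefly those that satisfy the following assumption.

(S) $F'(x^*)$ has one-dimensional null space $N=\operatorname{span}(\phi)$ and closed range $X$, with $E=N\oplus X$. If $P_N$ and $P_X$ are the associated projections, then $P_NF''(x^*)(\phi,\phi)\ne0$.

Initial iterates are taken from a cone

$$W(\rho,\theta)=\{x:\ 0<\|x-x^*\|\le\rho,\ \|P_X(x-x^*)\|\le\theta\|P_N(x-x^*)\|\}.$$

Under (S), Newton's method converges linearly with ratio $1/2$. The ratio of the Shamanskii method, found in [11], is asymptotic to $2/m$.

Two schemes restore superlinear convergence. Both begin with $y=x+s^N(x)$. That of Kelley and Suresh [12] evaluates the derivative again,

$$x_+=y+\big(2-C\|s^N(y)\|^\alpha\big)s^N(y).\tag{1.1}$$

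That of Kelley [11] does not,

$$x_+=y+\big(\gamma_k-C\|s^S(x,y)\|^\alpha\big)s^S(x,y),\qquad \gamma_k=(k+1)^{k+1}/k^k.\tag{1.2}$$

Here $k$ is the order of the singularity. It equals one under (S), and the scalar function $v^{k+1}$ has order $k$.

**Theorem 1.1** ([11], [12]). *Let (S) hold, $F\in C^4$ and $C\ne0$. From $W(\rho,\theta)$, with $\rho$ and $\theta$ small, (1.1) converges to $x^*$ with q-order $1+\alpha$ if $0<\alpha<1$. After one preliminary Newton step, so does (1.2) if $0<\alpha<(\sqrt5-1)/2$.*

Regular singularities of order $k>1$ are also covered in [11], for $\alpha<\sqrt2-1$. Mannel [16] has enlarged the set of initial iterates for (1.2) to one of density one.

These results concern roots that are exactly singular. The integral equation tested in [11] stays singular after discretization because the quadrature rule is exact for constants. In general, discretization or a change of parameter leaves a root that is only nearly singular. Newton's method tolerates this; see Decker and Kelley [6] and Griewank [8]. We show that (1.2) does not, and that no other correction term and no number of additional chord steps can repair it. We then determine how much acceleration remains possible.

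A *frozen scheme with $m$ stages* is an iteration

$$y_0=x,\qquad s_i=s^S(x,y_i),\qquad y_j=x+\sum_{i<j}b_{ji}s_i\quad(1\le j\le m),\qquad x_+=y_m,\tag{1.3}$$

where $b_{ji}$ is any continuous real function of $(\|s_0\|,\dots,\|s_{j-1}\|)\in[0,\infty)^j$. A step costs one derivative and $m$ function values. Newton's method, the Shamanskii method and (1.2) are frozen schemes.

When (1.3) is applied to $v^{k+1}$, $k\ge0$, the quotient $v_+/v$ has a limit $R_k$ as $v\to0$. We call

$$r_k=\max(|R_0|,|R_k|)$$

the *ratio* of the scheme at order $k$. Both numbers matter: for the singular system $F(u,v)=(u,v^{k+1})$, a step multiplies the two components by factors that tend to $R_0$ and $R_k$. We call the scheme superlinear at both simple and double roots if $r_1=0$. Scheme (1.2) has $r_k=0$.

An iteration *succeeds* if the derivative is invertible at every point where it is evaluated and the iterates converge to a root. Otherwise it *fails*. Our main result needs only the equations

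$$f_\epsilon(v)=v^{k+1}-\epsilon=0,\qquad \epsilon\ge0,$$

for which Newton's method succeeds from every $v_0>0$.

**Theorem 1.2.** *Let $k\ge1$, and let a frozen scheme with $m$ stages satisfy*

$$r_k<\tfrac1{36}(k+1)^{-2m/k}.\tag{1.4}$$

(a) *If the scheme succeeds for $f_0$ from $v_0$, then it fails for $f_\epsilon$ from the same $v_0$ for arbitrarily small $\epsilon>0$.*

(b) *There is $K$ such that, for every sufficiently small $\epsilon>0$, it fails for $f_\epsilon$ from some $v_0\in(\epsilon^{1/(k+1)},K\epsilon^{1/(k+1)}]$.*

*Both statements remain true if a preliminary Newton step is taken.*

We call an iteration *stable* if, for every $F$ satisfying (S), there are $\rho,\theta>0$ with the following property. For each $x_0\in W(\rho,\theta)$ there is $\delta>0$ such that the iteration succeeds from $x_0$ for every $G$ that satisfies $\|G-F\|_{C^3(U)}\le\delta$ and has a root within $\delta$ of $x^*$.

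By Theorem 1.2(a), a stable frozen scheme has $r_1\ge4^{-m}/36$. This bound is attained, up to a constant factor, by the scheme

$$\begin{aligned}&y_1=x+s^N(x),\\&y_{j+1}=y_j+c_j\big(y_j+s^S(x,y_j)-y_1\big),\qquad c_j=\gamma\lambda^{j+1-m},\quad1\le j<m,\\&x_+=y_m.\end{aligned}\tag{1.5}$$

**Theorem 1.3.** *Let $m\ge2$, $1\le\lambda<4$ and $0<a\le1/4$, with*

$$4a(1-a)(1+\lambda^{m-2})\ge1.\tag{1.6}$$

*There is a unique $\gamma>0$ for which (1.5) has $R_1=a$. This scheme has $R_0=0$ and is stable. For $G$ and $x_0$ as in the definition of stability, its iterates and their limit $x^G$ satisfy*

$$\|x_n-x^G\|\le Ka^n\|x_0-x^G\|,\tag{1.7}$$

*where $K$ depends only on $F$ and the scheme. Convergence is q-quadratic if $G'(x^G)$ is invertible.*

Condition (1.6) holds for $a=4^{1-m}$ when $\lambda$ is near 4. Hence the infimum $r^*(m)$ of $r_1$ over stable frozen schemes with $m\ge2$ stages satisfies

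$$\tfrac1{36}\,4^{-m}\le r^*(m)\le4\cdot4^{-m}.\tag{1.8}$$

For $m=10$ the upper bound is below $4\cdot10^{-6}$, while the Shamanskii ratio is about $.139$. The cone of initial iterates may shrink as $m$ grows.

If a derivative costs $M$ function values, the efficiency used in [11], following Brent [1], is $\log(1/r_1)/(m+M)$. For every $M\ge3$, Theorems 1.2 and 1.3 show that its supremum over stable frozen schemes is exactly $\log4$.

At the cost of (1.2) we can locate the barrier exactly.

**Theorem 1.4.** *A stable frozen scheme with two stages and $R_0=0$ has $R_1\ge(5-\sqrt{13})/16=.0871\ldots$. This constant is best possible: the scheme $x_+=y+\gamma s^S(x,y)$, with $y=x+s^N(x)$, has $R_1=(4-\gamma)/8$ and is stable for $2\le\gamma<(3+\sqrt{13})/2$.*

Thus the multiplier $\gamma_1=4$ in (1.2) would have to be lowered to about $3.30$. A second derivative evaluation removes the barrier.

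**Theorem 1.5.** *If $C>0$ and $0<\alpha<1$, then (1.1) is stable.*

Theorem 1.2 is a worst-case statement and says nothing about the measure of the set of failures. For (1.2) itself we can show that the difficulty is not confined to exceptional data.

**Theorem 1.6.** *Apply (1.2), with $C>0$, to $f_\epsilon$.*

(a) *Let $k=1$ and $1/3<\alpha<1$, and let $\rho$ be small. There is $K$ with the following property. For each $\eta>0$, the fraction of $v_0\in(0,\rho)$ for which one of the first $\eta\log(1/\epsilon)$ iterates is within $\sqrt\epsilon/2$ of a root is at most $K\eta+o(1)$ as $\epsilon\to0$.*

(b) *Let $k\ge2$ and $1/(k^2+k-1)<\beta_1<\beta_2<\alpha<1$. Let $v_0>0$ be small, and let $\bar v_n$ be its iterates for $\epsilon=0$. If $n$ is large and $\epsilon=\bar v_n^{\,k+1+\beta}$ with $\beta_1\le\beta\le\beta_2$, the iterates from $v_0$ tend to infinity in modulus.*

These ranges include the values $\alpha=.6$ for $k=1$ and $\alpha=.4$ for $k>1$ considered in [11]. In (a), Newton's method needs $\frac12\log_2(1/\epsilon)+O(1)$ steps, so from most initial iterates the acceleration gains at most a constant factor.

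The restriction to (1.3) is essential. Three data determine a scalar quadratic, so a method that uses quotients of steps can solve $v^2=\epsilon$ at once. Such quotients are not continuous at the origin. Our lower bound therefore does not apply to Anderson acceleration [4], nor to the methods of [10] and [14]. We do not claim that (1.4) is sharp for $k>1$.

For scalar polynomials, the scheme in Theorem 1.4 is known as the damped Traub method, and its complex dynamics have been studied [2], [3]. We know of no earlier bound like (1.8). The pairing of Markov's inequality with Chebyshev polynomials parallels the theory of stability intervals for explicit Runge–Kutta methods [9]. For $\lambda=4$, the scalar form of (1.5) is Chebyshev doubling. Rescaled quadratic recursions of this type also occur in [18].

Section 2 contains the lower bound, and Section 3 the proofs of Theorems 1.3–1.5. The two examples that make up Theorem 1.6 are in Section 4.

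## 2. Analysis of the Scalar Step

Fix $k\ge1$ and a frozen scheme. Let $b^0_{ji}$ be the value of $b_{ji}$ at the origin, and define polynomials by

$$P_0=1,\qquad P_j(t)=1-\frac1{k+1}\sum_{i<j}b^0_{ji}\big(P_i(t)^{k+1}-t\big),\qquad P=P_m.\tag{2.1}$$

Then $P_j(1)=1$ and $\deg P\le(k+1)^{m-1}$.

Apply the scheme to $f_\epsilon$ at $v$, and put $t=\epsilon/v^{k+1}$. If the coefficients are constant, then $y_j=vP_j(t)$. In general, induction on $j$ shows that if $v\to0$ with $t$ bounded, the steps are $O(|v|)$ and $y_j/v-P_j(t)\to0$. Hence $R_k=P(0)$, and in the limit a step replaces $t$ by

$$\Phi(t)=t/P(t)^{k+1}.$$

For the function $f(v)=v$, the quotients $y_j/v$ tend to the numbers $\ell_j=1-\sum_{i<j}b^0_{ji}\ell_i$. Differentiating (2.1) shows that the numbers $1-(k+1)P_j'(1)$ obey the same recurrence. Therefore

$$R_0=\ell_m=1-(k+1)P'(1)=\Phi'(1).\tag{2.2}$$

Below, $\Phi^j$ denotes the $j$th iterate of $\Phi$. The first lemma uses the nested interval argument of one-dimensional dynamics [15], with $\epsilon$ as the variable.

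**Lemma 2.1.** *Suppose that $|R_0|<1$, and that $\Phi^j(t_0)$ is defined and less than $t_0$ for some $j\ge1$ and $t_0\in(0,1)$. Then all conclusions of Theorem 1.2 hold.*

*Proof.* Since $\Phi(1)=1$ and $|\Phi'(1)|<1$, there is $t_1\in(t_0,1)$ with $\Phi^j(t_1)>t_1$.

If $\epsilon\to0$ and $\epsilon/v^{k+1}\to t\ne0$ with $P(t)\ne0$, then $v\to0$ and $\epsilon/v_+^{k+1}\to\Phi(t)\ne0$. Apply this $j$ times, and write $\tau_n=\epsilon/v_n^{k+1}$. We obtain $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and all $n$,

$$\tau_n=t_0\ \Rightarrow\ \tau_{n+j}<t_0,\qquad \tau_n=t_1\ \Rightarrow\ \tau_{n+j}>t_1.\tag{2.3}$$

Suppose that the scheme succeeds from $v_0$ for all $\epsilon\in[0,\epsilon_1]$, where $0<\epsilon_1\le\epsilon_0$. No iterate vanishes, so each $\tau_n$ is a continuous function of $\epsilon$ on this interval. We have $\tau_n(0)=0$ and $\tau_n(\epsilon_1)\to1$. Thus, for some $n$, there is a compact interval $I_0\subset(0,\epsilon_1]$ that $\tau_n$ maps onto $[t_0,t_1]$.

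By (2.3), $\tau_{n+j}(I_0)\supset[t_0,t_1]$. Hence $\tau_{n+j}$ maps a compact interval $I_1\subset I_0$ onto $[t_0,t_1]$. Continue in this way. For $\epsilon\in\bigcap_i I_i$ we have $\tau_{n+ij}\le t_1<1$ for all $i$, which contradicts convergence. This proves (a).

For (b), fix $0<\epsilon\le\epsilon_0$ and repeat the argument with $v_0$ as the variable and $I_0=\{v_0>0:\ t_0\le\tau_0\le t_1\}$.

A preliminary Newton step depends continuously on $\epsilon$, so it does not affect (a). It maps $(\epsilon^{1/(k+1)},\infty)$ onto itself and reduces $v$ by a factor of at most two, so in (b) it only changes $K$. ∎

A scheme that escapes Lemma 2.1 must recover from any overshoot of the root. A small ratio forces a large overshoot, and hence a bound on $P$ over a long interval. Markov's inequality limits the length of that interval.

**Lemma 2.2.** *Let $P$ be a real polynomial of degree at most $d$, with $P(1)=1$. Suppose that $|P(0)|\le r$ and $|1-(k+1)P'(1)|\le r$, where $0<r\le1/12$. If $\Phi(t)\ge t$ and $\Phi^2(t)\ge t$ wherever these are defined in $(0,1)$, then $36\gamma_kd^2r^k\ge1$.*

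*Proof.* For $t\in(0,1)$ with $P(t)\ne0$, the hypotheses give

$$|P(t)|\le1,\qquad |P(t)P(\Phi(t))|\le1.\tag{2.4}$$

Since $P$ is not constant, $|P(\tau)|\ge c|\tau|$ for large $|\tau|$, with $c>0$. Near a zero of $P$ in $(0,1)$, the product in (2.4) would then be at least $ct|P(t)|^{-k}$, which is unbounded. Hence $0<P\le1$ on $(0,1]$.

Put

$$Q(t)=\frac{P(t)-P(0)}t,\qquad B=\max_{[0,1]}|Q|.$$

Then $B\ge Q(1)\ge11/12$, and $|Q(t)|\le1/t$ on $(0,1]$. We claim that

$$\max_{[0,1]}|Q'|\ge B^2/6.\tag{2.5}$$

If $B\le3/2$, this follows from

$$Q'(1)=P'(1)-1+P(0)\le(1+r)/2-1+r\le-3/8.$$

If $3/2\le B\le2$, the maximum is at least $B-1\ge B^2/6$, because $|Q(1)|\le1$. If $B\ge2$, then $|Q|$ attains $B$ in $[0,1/B]$ and $|Q(2/B)|\le B/2$, so the maximum is at least $B^2/4$.

Next we bound $Q$ to the right of 1. Let $t_*=r/(kB)<1$. For $t_*\le t\le1$,

$$P(t)\le r+Bt\le(k+1)Bt.\tag{2.6}$$

In particular,

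$$\Phi(t_*)\ge T:=\frac1{\gamma_kBr^k}.$$

If $1<\tau\le T$, then $\tau=\Phi(t)$ for some $t\in[t_*,1)$. Substitute $t=\tau P(t)^{k+1}$ in the right side of (2.6) and use (2.4). This gives

$$|P(\tau)|\le1/P(t)\le\big((k+1)B\tau\big)^{1/k}\le2\max(1,B\tau).$$

Thus $|Q(\tau)|\le2\max(1,B)+1/12\le3B$. Consequently $|Q|\le3B$ on $[0,\max(1,T)]$.

Markov's inequality [17] states that $\max|Q'|\le(2d^2/l)\max|Q|$ on an interval of length $l$, if $\deg Q\le d$. With (2.5), it gives $B^2/6\le6d^2B/T$. Hence $BT\le36d^2$, as asserted. ∎

*Proof of Theorem 1.2.* Choose $r$ strictly between the two sides of (1.4), and let $d=(k+1)^{m-1}$. Since $\gamma_k\le(k+1)^2$, we have $36\gamma_kd^2r^k<1$. By (2.2) and Lemma 2.2, the hypothesis of Lemma 2.1 holds with $j=1$ or $j=2$. ∎

## 3. Analysis of the Step at Nearly Singular Roots

We first put the perturbed problems in a common form. Let (S) hold and write $P_Nx=\psi(x)\phi$. Choose the sign of $\phi$ so that $\psi(x_0-x^*)>0$. Changing the signs of $F$ and $G$ does not affect the steps, so we may assume $\psi F''(x^*)(\phi,\phi)>0$.

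For small $\delta$, the implicit function theorem shows that the solutions of $P_XG=0$ in a fixed neighborhood of $x^*$ form a curve $c(\tau)\in x^*+\tau\phi+X$. On this curve, $G(c(\tau))=g(\tau)\phi$. For $G=F$ we have $c'(0)=\phi$ and $g(0)=g'(0)=0<g''(0)$.

In general $g$ has a zero, because $G$ has a root near $x^*$. Let $\tau_G$ be the largest zero in a small fixed interval about 0. Then $g'(\tau_G)\ge0$, and both $\tau_G$ and $g'(\tau_G)$ tend to zero with $\delta$.

Put $x^G=c(\tau_G)$. For $z=(u,e)\in X\times\mathbf R$, define

$$A(u,e)=G'(x^G)u+e\phi,\qquad H(z)=A^{-1}G\big(x^G+u+ec'(\tau_G)\big).$$

Both linear changes of variable tend to fixed isomorphisms as $\delta\to0$. We have $H'(0)(u,e)=(u,g'(\tau_G)e)$. The coefficient of $e^2$ in the second component of $H$ tends to $\frac12\psi F''(x^*)(\phi,\phi)$. Dividing that component by this coefficient, we obtain

$$H(z)=\big(u+h_1(z),\ v^2-\mu^2+h_2(z)\big),\qquad v=e+\mu.\tag{3.1}$$

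Here $\mu\ge0$ tends to zero with $\delta$, and $G'(x^G)$ is invertible exactly when $\mu>0$. The functions $h_1$, $h_2$, their first derivatives, and $\partial_e^2h_2$ all vanish at 0. With

$$|z|=\|u\|+|e|,\qquad \Delta=\Delta(z)=\|u\|+|z|^2,$$

Taylor's theorem gives

$$h_1=O(|z|^2),\qquad h_2=O(|z|\Delta),\qquad h_1',h_2'=O(|z|),\qquad \partial_eh_2=O(\Delta).$$

All constants in this section are independent of $G$. We write $A\asymp B$ if $A/B$ lies between two positive constants.

The steps for $G$ correspond to those for $H$, and the norms are uniformly equivalent. If $x_0\in W(\rho,\theta)$ and $\delta$ is small, depending on $x_0$, then the coordinates of $x_0$ satisfy

$$0<v=O(\rho),\qquad \mu\le v,\qquad\|u\|\le2\theta v.\tag{3.2}$$

We solve $H'(z)(\xi,\eta)=(d_1,d_2)$ by block elimination, as in [5] and [11]. If $v>0$, and $|z|$ and $\Delta/v$ are small, then $H'(z)$ is invertible and

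$$\eta=\frac{d_2+O(|z|\,\|d_1\|)}{2v+O(\Delta)},\qquad \xi=d_1+O\big(|z|(\|d_1\|+|\eta|)\big).\tag{3.3}$$

The next lemma reduces stability to two inequalities for the polynomial (2.1), with $k=1$.

**Lemma 3.1.** *Let a frozen scheme have constant coefficients and $R_0=0$. Suppose that, for some $\bar w>1$ and all $w\in[0,\bar w]$,*

$$P(w^2)>w/\bar w,\qquad\text{and}\qquad|P(w^2)-w|<|1-w|\ \text{ if }w\ne1.\tag{3.4}$$

*Then the scheme is stable and satisfies (1.7) with $a=P(0)$. It converges q-quadratically if $\mu>0$.*

*Proof.* Write $w=\mu/v$, and let

$$\mathcal D=\{z:\ v>0,\ w\le\bar w,\ \|u\|\le\hat\theta v,\ |z|\le\hat\rho\}.$$

In $\mathcal D$ we have $e=v(1-w)$. Hence $|z|=O(v)$ and $\Delta/v=O(\hat\theta+\hat\rho)$. We show by induction that the stages computed from $z\in\mathcal D$ satisfy

$$u_j=\ell_ju+O(|z|^2),\qquad v_j=vP_j(w^2)+O(|z|\Delta/v).\tag{3.5}$$

This is clear for $j=0$. Suppose it holds at stage $j$. Since $P_j(1)=1$, we have $v(P_j(w^2)-w)=O(|e|)$. So the stage has norm $O(|z|)$, and $\|u_j\|=O(\Delta)$. The components of $H$ there are

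$$d_1=u_j+O(|z|^2)=O(\Delta),\qquad d_2=v^2\big(P_j(w^2)^2-w^2\big)+O(|z|\Delta)=O(v|z|).$$

By (3.3),

$$s_j=-\Big(u_j+O(|z|^2),\ \tfrac v2\big(P_j(w^2)^2-w^2\big)+O(|z|\Delta/v)\Big).\tag{3.6}$$

Together with (2.1) and the recurrence for $\ell_j$, this completes the induction.

By (2.2), $P(w^2)-w$ has a double zero at 1. Thus $\kappa(w)=|P(w^2)-w|/|1-w|$ is Lipschitz on $[0,\bar w]$, with $\kappa(0)=a$, $\kappa(1)=0$ and $\max\kappa<1$. Since $\ell_m=0$, (3.5) gives

$$|z_+|\le\big(\kappa(w)+O(\|u\|/v+|z|)\big)|z|.\tag{3.7}$$

For small $\hat\theta$ and $\hat\rho$, the factor is at most a fixed $\kappa_0<1$.

By (3.5) and the first inequality in (3.4), there is $c_0>0$ such that $v_+\ge\mu/\bar w+c_0v$. It follows that

$$\|u_+\|/v_+=O(|z|).\tag{3.8}$$

Therefore $\mathcal D$ is invariant if $\hat\rho$ is also small compared with $\hat\theta$. By (3.2), the scheme is stable.

Since $\kappa(w)=O(|e|/v)$, (3.7) yields $|z_+|=O(|z|^2/v)$. If $\mu>0$, this is $O(|z|^2/\mu)$, and convergence is q-quadratic. It also follows that there is $c'>0$ such that $|z_+|\le a|z|$ whenever $|z|\le c'\mu$.

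Now let $z_n$ denote the iterates. For those $n$ with $|z_n|>c'\mu$, (3.7) gives

$$|z_{n+1}|\le\big(a+O(\mu/|z_n|+\|u_n\|/v_n+|z_n|)\big)|z_n|.$$

By (3.8) and $|z_{n+1}|\le\kappa_0|z_n|$, the sum of the error terms over these $n$ is bounded independently of $G$ and $x_0$. Multiplying the inequalities proves (1.7). ∎

*Proof of Theorem 1.3.* Scheme (1.5) is a frozen scheme with constant coefficients. It solves linear equations exactly, so $R_0=0$. Writing $P_j=1+q_j$, we find

$$q_1=(t-1)/2,\qquad q_{j+1}=q_j-c_jq_j^2/2.\tag{3.9}$$

As $\gamma$ increases from zero, $P(0)$ decreases strictly from $1/2$, and $P(0)\le1/2-\gamma/8$. Hence $P(0)=a$ for exactly one $\gamma>0$, and $\gamma<4$. It remains to verify (3.4).

Each $-q_j$ is a polynomial in $1-t$ with nonnegative coefficients. So $P$ is concave on $[0,1]$, and

$$a+(1-a)t\le P(t)\le(1+t)/2,\qquad0\le t\le1.\tag{3.10}$$

For $0\le w<1$, it follows that $2w-1\le w^2<P(w^2)<1$.

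Now let $1<t<1+4/c_1$, so that $0<q_1<2/c_1$. If $0<q_j<2/c_j$, then $0<q_{j+1}\le1/(2c_j)$. Since $\lambda<4$, this last bound is less than $2/c_{j+1}$. By induction, $1<P(t)\le(1+t)/2$.

For another upper bound, write (3.9) as

$$\frac1{q_{j+1}}-\frac1{q_j}=\frac{c_j}{2-c_jq_j}.$$

The right side is at least $c_j/2$ for the present $t$, and at most $c_j/2$ for $t=0$. Thus

$$\frac1{q_m(t)}\ge\frac12\sum_jc_j\ge\frac1{q_m(0)}-\frac1{q_1(0)}=2-\frac1{1-a}\ge\frac23.$$

With $t=w^2$ we obtain $1<P(w^2)\le\min\big((1+w^2)/2,\,5/2\big)<2w-1$. The second inequality in (3.4) therefore holds whenever $w^2<1+4/c_1$. So far we have not used (1.6).

Because $\gamma<4$, we can choose $\bar w$ with

$$1+\lambda^{m-2}<\bar w^2<1+4/c_1.$$

For $0<w\le1$, (3.10) and (1.6) give $P(w^2)\ge2\sqrt{a(1-a)}\,w>w/\bar w$. Also $P(0)>0$, and $P(w^2)>1\ge w/\bar w$ for $1<w\le\bar w$. Lemma 3.1 now applies. ∎

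*Proof of Theorem 1.4.* If $m=2$ and $R_0=0$, then by (2.2)

$$P(t)=\frac{1+t}2-\frac\gamma8(1-t)^2,\qquad R_1=\frac{4-\gamma}8,$$

for some real $\gamma$. The scheme $x_+=y+\gamma s^S(x,y)$ has this polynomial. For $\gamma>0$, the point $t^\#=1+4/\gamma$ is fixed by $\Phi$.

Let $1<\gamma<4$. On $[0,1]$, $\Phi'$ has the sign of $P-2tP'=(1-t)(4-\gamma(1+3t))/8$. The maximum of $\Phi$ there is attained at $\sigma=(4/\gamma-1)/3$, and

$$\Phi(\sigma)=\frac{(1+3\sigma)^2}{\sigma(3+\sigma)^2},\qquad t^\#-\Phi(\sigma)=\frac{(1+\sigma)^2(3\sigma^2+14\sigma-1)}{\sigma(3+\sigma)^2}.$$

We have $3\sigma^2+14\sigma-1=16(1+3\gamma-\gamma^2)/(3\gamma^2)$. Hence $t^\#-\Phi(\sigma)$ has the sign of $\gamma^*-\gamma$, where $\gamma^*=(3+\sqrt{13})/2$.

If $2\le\gamma<\gamma^*$, choose $\bar w$ with $\Phi(\sigma)<\bar w^2<t^\#$. This gives the first inequality in (3.4) for $w\le1$. The rest of (3.4) was established in the preceding proof, since $0<R_1\le1/4$ and $c_1=\gamma$. The scheme is therefore stable.

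If $\gamma>\gamma^*$, there is $t'\in(0,1)$ with $P>0$ on $[t',1]$ and $\Phi(t')>t^\#$. For $\gamma<4$ take $t'=\sigma$. Otherwise take $t'$ just to the right of the zero of $P$ in $[0,1)$.

Let $t^\infty$ be the larger zero of $P$. The map $\Phi$ takes $(t^\#,t^\infty)$ onto $(t^\#,\infty)$, and $\Phi(t)>t$ on the former interval. Since $\Phi(t)\to0$ as $t\to\infty$, we can choose $\zeta_0>t^\infty$ with $\Phi(\zeta_0)<t'$. Choose successively $\zeta_{i+1}\in(t^\#,t^\infty)$ with $\Phi(\zeta_{i+1})=\zeta_i$.

These points decrease to a fixed point, which must be $t^\#$. So $\zeta_i=\Phi(t_0)$ for some $i$ and some $t_0\in(t',1)$. Then $\Phi^{i+2}(t_0)<t_0$. By Lemma 2.1, no frozen scheme with this polynomial is stable. Finally, $(4-\gamma^*)/8=(5-\sqrt{13})/16$. ∎

*Proof of Theorem 1.5.* We need an estimate for Newton's method that does not assume a bound on $\mu/v$. Let $\nu(v)=(v^2+\mu^2)/(2v)$. Suppose that $v>0$, and that $|z|$ and $\Delta/v$ are small. Both $|z|$ and $|v^2-\mu^2|/(2v)$ are $O(\nu(v))$. By (3.3), the Newton iterate from $z$ therefore has coordinates

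$$\hat v=\nu(v)\big(1+O(\Delta/v)\big),\qquad\|\hat u\|\le K_1\hat v^2,\tag{3.11}$$

for a fixed $K_1$.

We follow the intermediate points $y$ of (1.1). Let

$$\mathcal Y=\{z:\ v>0,\ \mu\le2v,\ \|u\|\le K_1v^2,\ |z|\le\hat\rho\}.$$

We may assume $\mu\le\hat\rho$, and $o(1)$ will refer to $\hat\rho\to0$. By (3.2) and (3.11), the first intermediate point is in $\mathcal Y$ if $\rho$ and $\theta$ are small.

Let $z\in\mathcal Y$. If $z=0$, it is a nonsingular root and there is nothing to prove. Otherwise $|e|\le v$ and $\Delta=O(v^2)$. The case $j=0$ of (3.6), which is valid for any fixed bound on $w$, gives

$$s^N(z)=-\big(u,\ (1+w)e/2\big)+O(v|z|).$$

Thus $\beta=\frac12C\|s^N\|^\alpha\asymp|z|^\alpha$. The next iterate, $z'=z+2(1-\beta)s^N(z)$, satisfies

$$|z'|=O(|z|),\qquad\Delta(z')=O(v^2),\qquad v'=\tilde v+O(v|z|),$$

where $\tilde v=\beta v+(1-\beta)\mu^2/v$.

Since $\alpha<1$, we have $v'=\tilde v(1+o(1))$. Either $\mu\ge v/2$ or $|z|\ge v/2$, and in both cases $\tilde v$ is at least a constant times $v^{1+\alpha}$. Hence $\Delta(z')/v'=o(1)$, and (3.11) applies at $z'$. The next intermediate point $z''$ has

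$$v''=\nu(\tilde v)(1+o(1)),\qquad\|u''\|\le K_1(v'')^2.$$

The number $\tilde v$ lies between $v$ and $\mu^2/v$. If $\mu>0$, the convex function $\nu$ has equal values at these two points. If $\mu=0$, it is increasing. In either case,

$$\mu\le\nu(\tilde v)\le\nu(v)=\mu+e^2/(2v)\le\mu+|e|/2.$$

It follows that $\mu\le2v''$ and $|z''|\le|z|/2+o(v)$.

If $|z|/v$ is below a sufficiently small fixed constant, then $v'\ge v/2$, and (3.6) at $z'$ gives $|z''|=O(|z|^2/v)\le|z|/2$. Otherwise $o(v)=o(|z|)$. Thus $|z''|\le\frac34|z|$ for small $\hat\rho$, and $\mathcal Y$ is invariant. The intermediate points converge to the root. So do the iterates, because $|z'|=O(|z|)$. ∎

## 4. Examples

We now apply (1.2) to $f_\epsilon$, with $C>0$ and $p=1+\alpha$. In the first example the iterates overshoot the root and then follow an expanding map on a logarithmic scale. We estimate their distribution by the variation method of Lasota and Yorke [13], with a condition on adjacent slopes like that in [7].

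*Proof of Theorem 1.6(a).* Let $\mu=\sqrt\epsilon=e^{-L}$, $t=\mu^2/v^2$ and $C'=C/8^p$. The iteration is odd in $v$, and for $v>0$

$$v_+=C'v^p|1-t|^{2p}+\frac{\mu^2}{2v}(3-t).$$

Put $\xi=-\log|v|$, $T(\xi)=-\log|v_+|$ and $\xi_c=2L/(1+p)$. In terms of

$$t=e^{2(\xi-L)},\qquad\zeta=e^{(1+p)(\xi-\xi_c)},\qquad\omega=e^{3\xi-4L},$$

we have the three expressions

$$\begin{aligned}v_+&=v^p\big[C'|1-t|^{2p}+\zeta(3-t)/2\big]\\&=(\mu^2/v)\big[(3-t)/2+C'|1-t|^{2p}/\zeta\big]\\&=-\omega\big[(1-3/t)/2-C'\omega^\alpha|1-1/t|^{2p}\big].\end{aligned}$$

Let $D$ be a large constant. We use these expressions, respectively, on

$$\xi\le\xi_c-D,\qquad\xi_c+D\le\xi\le L-D,\qquad L+D\le\xi\le4L/3-D.$$

On its interval, each bracket is a smooth function of two exponentials in $\xi$. Both exponentials are at most $e^{-D}$, and the bracket is positive when they vanish. Hence $T$ differs from $p\xi$, $2L-\xi$ and $4L-3\xi$, respectively, by amounts bounded independently of $D$ and $L$. Moreover, $T'$ differs from $p$, $-1$ and $-3$ by functions whose supremum and variation are $O(e^{-D})$.

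Let $\xi_0=-\log\rho$ be so large that $T(\xi)\ge\xi$ on $[\xi_0,\xi_c-D]$. For large $L$, define

$$J_1=[\xi_0,L/p-2D],\quad J_2=[L/p+2D,\xi_c-2D],\quad J_3=[\xi_c+2D,L-2D].$$

Let $\hat T=T$ on $J_1$, and $\hat T=T\circ T$ on $J_2\cup J_3$. Since $p<2$, we have $p\xi_c<4L/3$, and $T$ maps $J_2\cup J_3$ into the third of the intervals above. Therefore $\hat T$ maps each $J_i$ monotonically into $[\xi_0,L]$. On $J_1,J_2,J_3$, the function $g=1/|\hat T'|$ equals $1/p$, $1/(3p)$ and $1/3$, up to errors whose supremum and variation are $O(e^{-D})$.

The set $\Gamma=[\xi_0,L]\setminus\bigcup J_i$ has length $10D$. While an orbit of $\hat T$ stays in $\bigcup J_i$, all iterates of the scheme have $|\xi-L|\ge D$. None of them is within $\mu/2$ of a root.

Take $v_0$ uniformly distributed in $(0,\rho)$. Then $\xi$ has density $\varphi_0=e^{\xi_0-\xi}$ on $(\xi_0,\infty)$. After $n$ steps of $\hat T$, the orbits whose earlier points all lay in $\bigcup J_i$ have density $\varphi_n=\mathcal L^n\varphi_0$, where

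$$\mathcal L\varphi=\sum_i(\varphi g)\circ(\hat T|_{J_i})^{-1}$$

and each term is extended by zero. For the indicator function of an interval $I$,

$$\operatorname{var}\mathcal L\chi_I\le\sum_{i:\,I\cap J_i\ne\emptyset}\Big(2\sup_{J_i}g+\operatorname{var}_{J_i}g\Big).$$

If $I$ meets at most two of the $J_i$, they are adjacent. The sum is then at most $2\kappa$, where $\kappa=4/(3p)+O(e^{-D})$. Since $p>4/3$, we may fix $D$ so that $\kappa<1$. If $I$ meets all three, it contains $J_2$, whose length is comparable to $L$. In both cases,

$$\operatorname{var}\mathcal L\chi_I\le\kappa\operatorname{var}\chi_I+O(|I|/L).$$

Apply this to the component intervals of the sets $\{\varphi_n>y\}$ and integrate over $y>0$. By the coarea formula and $\int\varphi_n\le1$,

$$\operatorname{var}\varphi_{n+1}\le\kappa\operatorname{var}\varphi_n+O(1/L).$$

Since $\operatorname{var}\varphi_0=2$, we obtain $\sup\varphi_n=O(\kappa^n+1/L)$. The probability of first entering $\Gamma$ at step $n$ is $\int_\Gamma\varphi_n$, so it obeys the same bound.

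For fixed $n_0$, the probability of being outside $J_1$ at some step up to $n_0$ tends to zero as $L\to\infty$. Each step of $\hat T$ takes at least one step of the scheme, and $\log(1/\epsilon)=2L$. The fraction in the theorem is therefore at most $O(\kappa^{n_0})+K\eta+o(1)$. Since $n_0$ is arbitrary, the proof is complete. ∎

In the second example a single overshoot causes divergence.

*Proof of Theorem 1.6(b).* For $v>0$ and $t=\epsilon/v^{k+1}$, we have $y=v(k+t)/(k+1)$ and $s^S=-vS(t)$, where

$$S(t)=\frac1{k+1}\left[\Big(\frac{k+t}{k+1}\Big)^{k+1}-t\right].$$

For small $t$, with $C'=CS(0)^p$, this gives

$$v_+=\Big(C'v^p+\frac{\gamma_k-k}{k+1}\,vt\Big)\big(1+O(t)\big).\tag{4.1}$$

Both coefficients are positive. For $\epsilon=0$ and small $v_0$, we have $\bar v_{j+1}=C'\bar v_j^{\,p}\le\bar v_j/2$.

Put $\zeta=\bar v_n$ and $\epsilon=\zeta^{k+1+\beta}$. All estimates below are uniform for $\beta\in[\beta_1,\beta_2]$. Since $(k+p)/p<k+1$, the numbers $\epsilon/\bar v_j^{\,k+p}$, $j<n$, tend uniformly to zero as $n\to\infty$.

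Let $d_j=|\log(v_j/\bar v_j)|$. As long as $d_j\le1$ and $j<n$, (4.1) gives

$$d_{j+1}\le pd_j+K\epsilon/\bar v_j^{\,k+p}.$$

The last term grows by a factor of at least $2^{k+p}\ge2p$ at each step. By induction, $d_{j+1}\le2K\epsilon/\bar v_j^{\,k+p}$ for $j<n$. Hence $v_n/\zeta\to1$.

At $v_n$ we have $t\asymp\zeta^\beta$. Since $\beta<\alpha$, (4.1) gives $v_{n+1}\asymp\zeta^{1+\beta}$. At $v_{n+1}$, therefore, $t\asymp\zeta^{-k\beta}$ and

$$|s^S|\asymp v_{n+1}t^{k+1}\asymp\zeta^{\,1-(k^2+k-1)\beta}\to\infty,\qquad y=o(|s^S|).$$

Thus $|v_{n+2}|\to\infty$ as $n\to\infty$. Finally, for $\epsilon\le1$ and $|v|$ above a fixed constant, the correction term in (1.2) dominates, and $|v_+|\ge2|v|$. The iterates diverge. ∎
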